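\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Sn}{\mathsf S}
\newcommand{\Sk}{\boldsymbol\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Curvature, Exact Errors and Optimal Sampling for\\ Random Vector Functional Link Networks on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

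\begin{abstract}
Random Vector Functional Link networks draw their hidden layer at random and fit only the output weights. For data on a manifold of fixed dimension, the existing theory bounds their error up to constant or logarithmic factors. This is too coarse to predict the error or to rank sampling rules. We determine the error up to a factor $1+o(1)$ for the ReLU activation and its powers. On a compact $d$-dimensional submanifold of Euclidean space, we show that the ridge-regularized error is asymptotically deterministic, uniformly over all square integrable targets, if and only if no $(d-1)$-dimensional affine subspace meets the manifold in a set of positive $(d-1)$-dimensional measure. Every compact analytic submanifold of dimension at least two satisfies this condition. The error is then given by the fixed point of an explicit contraction. From this formula we derive an optimal sampling rule for Mat\'ern targets: pass each hyperplane through a uniform point of the manifold, as Igelnik and Pao did, and tilt its normal toward the tangent space. Without any regularization, this rule matches the best linear subspace of the same dimension up to an explicit factor that depends neither on the manifold's shape nor on the ambient dimension. Finally, we compute the exact asymptotic risk of networks trained on noisy samples.

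\medskip
\noindent\textbf{Keywords:} Random Vector Functional Link, random features, smooth manifold, deterministic equivalent, scaling law, integral geometry
\end{abstract}

\section{Introduction}

A neural network with one hidden layer of $n$ nodes computes a function
\[
f_n(x)=\sum_{k=1}^n v_k\rho(\ip{w_k}{x}+b_k),\qquad x\in\R^N .
\]
In a Random Vector Functional Link (RVFL) network \cite{PT,IP}, the pairs $(w_k,b_k)$ are independent samples from a chosen distribution, and $v$ is found by linear regression. Once the activation $\rho$ is fixed, the main choices left are the distribution and the width. One would therefore like to know what the error of a given choice is, and which distribution makes it smallest.

Igelnik and Pao \cite{IP} proposed to take $b_k=-\ip{w_k}{y_k}$, up to a random shift, with $y_k$ uniform on the domain. Needell, Nelson, Saab, Salanevich and Schavemaker \cite{NNSSS} repaired their analysis and obtained a mean square error of $\eps+O(1/n)$ for continuous targets. They also treated compact submanifolds, using one network for each chart. They asked what happens for smooth targets, and what happens when the output weights are learned from noisy data. On Euclidean domains and spheres much more is now known about the order of the error. We mention \cite{Bach} for general random features, \cite{HSSV,SS} for Lipschitz targets, \cite{LMX} for Sobolev targets and powers of the ReLU, and \cite{FW,LiMX} for smooth activations. These estimates hold up to constant or logarithmic factors at best, so they cannot separate two distributions that achieve the same order.

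Exact formulas are known in other regimes. Mei and Montanari \cite{MM} let the input dimension grow with the width. The dimension-free formulas of \cite{CM,MS,DLM} assume that quadratic forms in the features concentrate. The closest to our setting is that of Defilippis, Loureiro and Misiakiewicz \cite{DLM}, who point out that their assumption excludes many nonlinear models. Such concentration is not available for a neuron in fixed dimension, which has only $N$ free parameters however many modes the network resolves. For that case there are nonrigorous predictions from statistical physics \cite{MO,BDKLS}.

We show that in fixed dimension the curvature of the data manifold can take the place of these assumptions. The reason is as follows. On a $d$-dimensional manifold, $n$ nodes resolve the length $h=n^{-1/d}$. At this length a ReLU node is visible only along its crease, the section of the manifold by its hyperplane. Two nodes are strongly correlated only if their creases stay within distance $h$ along a substantial part. For a flat crease this imposes $d$ conditions on the second hyperplane and has probability of order $h^d=1/n$, so such a partner is present with positive probability. For a curved crease it imposes at least $d+1$ conditions, and the partners disappear.

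\subsection{Notation}

Throughout, $\M\subset\R^N$ is a smooth compact submanifold without boundary, of dimension $d\ge1$. Norms and inner products of functions are those of $L^2(\M)$ with the volume measure, and $\nabla$, $\Delta$ are intrinsic to $\M$. We write $\Pi_x$ for the orthogonal projection onto $T_x\M$ and $\avg$ for the mean over the unit tangent bundle $S\M$. For $(x,e)\in S\M$, let $\mathbb S_{x,e}$ be the unit sphere of $\R e\oplus(T_x\M)^\perp$. We fix an integer $p\ge1$ and put
\[
\rho(z)=\frac{\max(z,0)^p}{p!},\quad s=p+\frac{d+1}2,\quad \alpha=\frac{2s}{d}>1,\quad W=\frac{\vol(S\M)}{d(2\pi)^d},\quad \Sn(t)=\frac{\pi t}{\sin \pi t}.
\]
Since $\rho$ is homogeneous, we take the parameters $\theta=(w,b)$ in $\Theta=\mathbb S^{N-1}\times[-B,B]$, where $B>\max_{x\in\M}|x|$. The measure $\mathrm d\theta=\mathrm dw\dd b$ is surface measure times length. On $\M$ define
\[
\ell_\theta(x)=\ip wx+b,\qquad \varphi_\theta=\rho(\ell_\theta),\qquad \Sigma_\theta=\{x\in\M:\ \ell_\theta(x)=0,\ \nabla\ell_\theta(x)\ne0\}.
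\]
Thus $\nabla\ell_\theta(x)=\Pi_xw$, and the set $\Theta_\M=\{\theta:\Sigma_\theta\neq\emptyset\}$ is open. The $(d-1)$-dimensional Hausdorff measure is denoted by $\mathcal H$. For self-adjoint operators, $\preceq$ is the order of quadratic forms, and $\asymp$ means that it holds in both directions up to constants. Positive constants $C,\kappa$ may depend on all the fixed data, but never on $n$, $h$, $\theta$ or the target.

\subsection{Main results}

\begin{definition}
The manifold $\M$ is \emph{curved} if $\mathcal H(\M\cap A)=0$ for every affine subspace $A\subset\R^N$ of dimension $d-1$. A function $g\colon\Theta\to[0,\infty)$ is \emph{admissible} if it is continuous on $\Theta$ and positive on $\Theta_\M$.
\end{definition}

If $d\ge2$ and every line meets $\M$ in a finite set, then $\M$ is curved by Fubini's theorem. This covers all compact real-analytic submanifolds and all strictly convex hypersurfaces of dimension at least two. The definition excludes $d=1$, and it excludes manifolds with an open flat piece.

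Let $\theta_1,\theta_2,\dots$ be independent with an admissible probability density $\psi$. For $\lambda>0$ we study the error of ridge regression,
\[
\Err_n(f)=\min_{v\in\R^n}\Big\{\Big\|f-\sum_{k=1}^nv_k\varphi_{\theta_k}\Big\|^2+\lambda_n|v|^2\Big\},\qquad \lambda_n=\lambda n^{1-\alpha}.
\]
This is the scale at which the penalty and the finite width have comparable effects. For admissible $g$ and a positive function $\sigma$ on $S\M$, set
\begin{align*}
K[g]&=\int_\Theta g(\theta)\,\varphi_\theta\otimes\varphi_\theta\dd\theta,\\
\sigma[g](x,e)&=(2\pi)^{d-1}\int_{\mathbb S_{x,e}}|\ip we|^{2p+d}\,g(w,-\ip wx)\dd w,\\
\T[\sigma](\theta)&=\frac1{2s\sin(\pi/\alpha)}\int_{\Sigma_\theta}|\nabla\ell_\theta|^{2p}\,\sigma\Big(x,\frac{\nabla\ell_\theta}{|\nabla\ell_\theta|}\Big)^{1/\alpha-1}\dd\mathcal H(x).
\end{align*}
We show in Section~\ref{sec:sections} that the equation
\begin{equation}\label{eq:fp}
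c=\lambda+\T\big[\sigma[\psi/c]\big]
\end{equation}
has exactly one positive continuous solution $c_\lambda$ on $\Theta$, and that iteration converges to it geometrically. The equation involves neither $n$ nor the target. Put
\[
G_n=\big(I+n^\alpha K[\psi/c_\lambda]\big)^{-1}.
\]

\begin{theorem}\label{thm:main}
Fix an admissible density $\psi$ and $\lambda>0$. The following statements are equivalent, where the suprema run over all nonzero $f\in L^2(\M)$.
\begin{enumerate}
\item[(a)] The manifold $\M$ is curved.
\item[(b)] The error is asymptotically deterministic: $\displaystyle\lim_{n\to\infty}\sup_f\E\Big|\frac{\Err_n(f)}{\E\,\Err_n(f)}-1\Big|=0$.
\item[(c)] The error is given by $G_n$: $\displaystyle\lim_{n\to\infty}\sup_f\E\Big|\frac{\Err_n(f)}{\ip f{G_nf}}-1\Big|=0$.
\end{enumerate}
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}
\item The theorem concerns a single network on $\R^N$. It uses no charts, and $\psi$ may be the uniform density. The target need not be smooth and may depend on $n$.
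\item If $c_\lambda$ were constant, $G_n$ would have the form known for Gaussian features \cite{DLM}. It is never constant, since it exceeds $\lambda$ exactly on $\Theta_\M$. Each hyperplane has its own effective penalty, which is $\lambda$ plus a weighted area of its section. An effective noise that varies from point to point appears in the replica analysis of Gaussian process regression by Malzahn and Opper \cite{MO}.
\end{enumerate}
\end{remark}

An exact formula allows us to optimize the distribution. We do so with no penalty at all, that is, for the distance to $\mathcal V_n=\operatorname{span}\{\varphi_{\theta_1},\dots,\varphi_{\theta_n}\}$. A \emph{Mat\'ern target of smoothness $r$} is a centered random element of $L^2(\M)$ with covariance $(I-\Delta)^{-r-d/2}$, independent of the nodes. Let $\Err_n^{\mathrm{opt}}$ be the least value of $\E\dist(f,\mathcal V)^2$ over all $n$-dimensional subspaces $\mathcal V\subset L^2(\M)$.

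\begin{theorem}\label{thm:opt}
Let $\M$ be curved and let $f$ be a Mat\'ern target of smoothness $r\in(0,s)$. For every admissible density the following limit exists, and
\begin{equation}\label{eq:opt}
\lim_{n\to\infty}\frac{\E\dist(f,\mathcal V_n)^2}{\Err_n^{\mathrm{opt}}}\ \ge\ \Sn\Big(\frac rs\Big)\,\Sn\Big(\frac d{2s}\Big)^{2r/d}.
\end{equation}
Equality holds, for all $r\in(0,s)$ at once, for the admissible density of the sampling rule
\begin{equation}\label{eq:rule}
y\sim\mathrm{Unif}(\M),\qquad w\in\mathbb S^{N-1}\text{ with density}\propto|\Pi_yw|^{2p+1},\qquad b=-\ip wy .
\end{equation}
\end{theorem}

The value of the limit for a general density is given in Theorem~\ref{thm:optfull}.

\begin{remark}
Rule \eqref{eq:rule} is the Igelnik--Pao choice of bias without the shift, combined with a tilt of $w$ toward the tangent space. Under this rule the leading term of the error depends on $\M$ only through its dimension and volume. For example, take $p=r=1$ and any compact analytic surface in any $\R^N$. The mean square error of $n$ random ReLU nodes is then asymptotically
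\[
\Big(\frac{2\pi/5}{\sin(2\pi/5)}\Big)^2\approx1.746
\]
times that of the first $n$ Laplace eigenfunctions.
\end{remark}

Our last result addresses the questions of \cite{NNSSS} on smoothness and noise. Let $x_1,\dots,x_m$ be uniform on $\M$ and $y_j=f(x_j)+\xi_j$, where the $\xi_j$ are centered with variance $\varsigma^2$. The points, the noise variables and the nodes are all independent. Let $\hat f$ be the network whose output weights minimize
\[
\frac{\vol(\M)}m\sum_{j=1}^m\big(y_j-f_n(x_j)\big)^2+\lambda_n|v|^2 .
\]

\begin{theorem}\label{thm:noise}
Let $\M$ be curved, let $\psi$ be admissible, and put
\[
\mathcal Q(\lambda)=\big\|K[\psi/c_\lambda]^{-1/2}f\big\|^2\in[0,\infty],\qquad \mathcal D(\lambda)=\int_\Theta\Big(1-\frac\lambda{c_\lambda}\Big)\psi\dd\theta .
\]
For every fixed $f\in L^2(\M)$ we have $n^\alpha\,\E\,\Err_n(f)\to\mathcal Q(\lambda)$, and the limit is finite if and only if $f\in H^s(\M)$. In that case, if $n\to\infty$ and $m/(n^\alpha\log n)\to\infty$, then
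\[
\E\|f-\hat f\|^2=\frac{\mathcal Q(\lambda)-\lambda\mathcal Q'(\lambda)}{n^\alpha}+\varsigma^2\vol(\M)\big(\mathcal D(\lambda)+\lambda\mathcal D'(\lambda)\big)\frac nm+o\Big(n^{-\alpha}+\frac nm\Big).
\]
\end{theorem}

The permitted range contains the balanced width $n\asymp m^{d/(2s+d)}$, at which the risk has the minimax order $m^{-2s/(2s+d)}$.

\subsection{Organization}

Section~\ref{sec:methods} collects the tools we need from integral geometry, pseudodifferential calculus and the theory of Poisson processes. Theorems~\ref{thm:main}, \ref{thm:opt} and \ref{thm:noise} are proved in Sections~\ref{sec:main}, \ref{sec:opt} and \ref{sec:noise}. They rest on five lemmas, whose proofs are in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} discusses what remains open.

\section{Materials and Methods}\label{sec:methods}

\subsection{Hyperplane sections}\label{sec:sections}

Let $\Psi(\theta,x,t)$ be continuous and vanish where $|\nabla\ell_\theta(x)|\le\delta$, for some $\delta>0$. By the implicit function theorem, $\int_{\Sigma_\theta}\Psi\dd\mathcal H$ is continuous in all parameters. Hence the coarea formula gives, for fixed $T$ and uniformly in $\theta$,
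\begin{equation}\label{eq:coarea}
\lim_{h\to0}\frac1h\int_{|\ell_\theta|\le Th}\Psi\Big(\theta,x,\frac{\ell_\theta(x)}h\Big)\dd x=\int_{-T}^T\int_{\Sigma_\theta}\frac{\Psi(\theta,x,t)}{|\nabla\ell_\theta|}\dd\mathcal H\dd t .
\end{equation}
Nearly tangent hyperplanes are controlled by a classical integration by parts (cf.\ \cite{Sav}). Let $\rho_\eps$ be the convolution of $\rho$ with a nonnegative mollifier of width $\eps\le1$. Then $\rho_\eps^{(p+1)}$ is the mollifier itself and $0\le\rho_\eps^{(p)}\le1$, so
\[
\int_\M\rho_\eps^{(p+1)}(\ell_\theta)|\nabla\ell_\theta|^2=-\int_\M\rho_\eps^{(p)}(\ell_\theta)\Delta\ell_\theta\le C .
\]
The only unbounded term in the derivatives of $\rho_\eps(\ell_\theta)$ up to order $p+1$ is $\rho_\eps^{(p+1)}(\ell_\theta)(\nabla\ell_\theta)^{\otimes(p+1)}$. Since $p\ge1$, this gives the first bound below. Letting $\eps\to0$ gives the second:
\begin{equation}\label{eq:kato}
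\|\rho_\eps(\ell_\theta)\|_{W^{p+1,1}}\le C,\qquad \int_{\Sigma_\theta}|\nabla\ell_\theta|\dd\mathcal H\le C .
\end{equation}

Let $\sigma$ be positive and continuous. By \eqref{eq:kato}, the region $|\nabla\ell_\theta|\le2\delta$ contributes $O(\delta)$ to $\T[\sigma](\theta)$, so $\T[\sigma]$ is continuous. For admissible $g$, the function $\sigma[g]$ is positive, continuous and even in $e$. Thus $c\mapsto\T[\sigma[\psi/c]]$ preserves continuity and order, and it is homogeneous of degree $1-1/\alpha$. It follows that the right side of \eqref{eq:fp} is a contraction with ratio $1-1/\alpha$ for the complete metric $\|\log c-\log c'\|_\infty$ on positive continuous functions. This proves that $c_\lambda$ exists and is unique. Comparing iterates shows that it is nondecreasing in $\lambda$.

Polar coordinates in $T_x\M$ give
\begin{equation}\label{eq:polar}
\int_{\mathbb S^{N-1}}F(w)\dd w=\frac12\int_{S_x\M}\int_{\mathbb S_{x,e}}F(w)|\ip we|^{d-1}\dd w\dd e .
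\end{equation}
Together with the coarea formula in $b$, this yields, for every even measurable $\Psi\ge0$ on $S\M$,
\begin{equation}\label{eq:crofton}
\int_\Theta g(\theta)\int_{\Sigma_\theta}|\nabla\ell_\theta|^{2p}\,\Psi\Big(x,\frac{\nabla\ell_\theta}{|\nabla\ell_\theta|}\Big)\dd\mathcal H\dd\theta=\frac1{2(2\pi)^{d-1}}\int_{S\M}\sigma[g]\Psi .
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
\int_\Theta g\,\T[\sigma[g]]\dd\theta=W\,\Sn(1/\alpha)\avg\big(\sigma[g]^{1/\alpha}\big).
\end{equation}

\subsection{Functions of elliptic operators}

The following results are due to Seeley \cite{See} and Strichartz \cite{Str}; see also \cite[Ch.~XII]{Tay}. Call a family of kernels \emph{negligible} if each of its derivatives is $O(h^j)$ for every $j$.

\begin{lemma}\label{lem:calculus}
Let $K$ be a positive, injective, elliptic, classical pseudodifferential operator on $\M$ with principal symbol $\sigma(x,\xi/|\xi|)|\xi|^{-2s}$. Then $K\asymp(I-\Delta)^{-s}$, and $P=K^{-1/(2s)}$ is a classical pseudodifferential operator with principal symbol $q=\sigma^{-1/(2s)}|\xi|$. For $\chi\in C_c^\infty((0,\infty))$ and $0<h\le1$, the kernel of $\chi(hP)$ is negligible away from the diagonal. In local coordinates it equals
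\[
(2\pi h)^{-d}\int e^{i\ip{x-y}\xi/h}a_h(x,\xi)\dd\xi
\]
up to a negligible kernel, where $a_h$ is supported in a fixed annulus in $\xi$ and $a_h=\chi(q)+O(h)$ with all derivatives.
\end{lemma}

Integrating by parts in $\xi$ gives the first bound below. Writing $a_h=\sum_{|\gamma|=j}a_{h,\gamma}\xi^\gamma$ and integrating by parts in $y$ gives the second. For every $j\ge0$ and $u\in\{1,\infty\}$,
\begin{equation}\label{eq:kernel}
|\chi(hP)(x,y)|\le C_jh^{-d}\Big(1+\frac{\dist(x,y)}h\Big)^{-j},\qquad \|\chi(hP)f\|_{L^u}\le C_jh^j\|f\|_{W^{j,u}} .
\end{equation}
We also use Weyl's law: $\sqrt{-\Delta}$ has $(W+o(1))\Lambda^d$ eigenvalues below $\Lambda$.

\subsection{Calculus for Poisson processes}

Let $\eta$ be a Poisson process on $\Theta$ with finite intensity $\nu$, and write $\eta\pm\theta$ for $\eta$ with a point added or removed. For a random vector $F(\eta)$ and a random function $Y_\theta(\eta)$ with values in a Hilbert space, define
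\[
D_\theta F=F(\eta+\theta)-F(\eta),\qquad \Sk(Y)=\sum_{\theta\in\eta}Y_\theta(\eta-\theta)-\int Y_\theta(\eta)\dd\nu .
\]
Directly from these definitions, $D_\theta\Sk(Y)=Y_\theta+\Sk(D_\theta Y)$. All our variables are bounded by polynomials in the number of points, so they have all moments. We use the following facts from \cite{Last}. The Mecke formula reads $\E\sum_{\theta\in\eta}Y_\theta(\eta-\theta)=\E\int Y_\theta\dd\nu$, and the Kabanov--Skorokhod isometry reads
\begin{equation}\label{eq:isometry}
\E\|\Sk(Y)\|^2=\E\int\|Y_\theta\|^2\dd\nu+\E\iint\ip{D_\theta Y_{\theta'}}{D_{\theta'}Y_\theta}\dd\nu\dd\nu .
\end{equation}
The square integrable functions of $\eta$ split into mutually orthogonal chaoses of orders $j=0,1,\dots$, where order zero consists of the constants. The operator $\Sk$ raises the order by one and $D_\theta$ lowers it by one. If $F$ and all $Y_\theta$ involve only orders at most $j$, then
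\begin{equation}\label{eq:chaos}
\E\int\|D_\theta F\|^2\dd\nu\le j\,\E\|F\|^2,\qquad \E\|\Sk(Y)\|^2\le(j+1)\,\E\int\|Y_\theta\|^2\dd\nu .
\end{equation}

\section{Results}

Whenever $n$ and $h$ occur together, $h=n^{-1/d}$, so that $n^\alpha=h^{-2s}$ and $\lambda_n=\lambda h^{2p+1}$. Solving the ridge problem gives
\[
\Err_n(f)=\ip f{R_nf},\qquad R_n=\Big(I+\lambda_n^{-1}\sum_{k=1}^n\varphi_{\theta_k}\otimes\varphi_{\theta_k}\Big)^{-1}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We begin with three lemmas on the geometry of the nodes. The first identifies the operator $K[g]$.

\begin{lemma}\label{lem:symbol}
If $g$ is smooth and admissible, then $K[g]$ satisfies the hypotheses of Lemma~\ref{lem:calculus} with $\sigma=\sigma[g]$. For every admissible $g$ we have $K[g]\asymp(I-\Delta)^{-s}$.
\end{lemma}

The second describes one node at resolution $h$. Its bounds hold for all hyperplanes, including tangent ones.

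\begin{lemma}\label{lem:profile}
Let $g$ be smooth and admissible, $P=K[g]^{-1/(2s)}$, and let $\chi\in C_c^\infty((0,\infty))$ be real. Put $U_\theta=h^{-p}\chi(hP)\varphi_\theta$. Then for $0<h\le1$,
\begin{equation}\label{eq:U}
|U_\theta(x)|\le C\min\Big\{|\nabla\ell_\theta(x)|+h,\ \Big(1+\frac{|\ell_\theta(x)|}h\Big)^{-2}\Big\},\qquad \int_\M|U_\theta|\le Ch .
\end{equation}
There is a continuous function $Y$ on $T\M\times\R$ such that, for each fixed $T$,
\begin{equation}\label{eq:Y}
U_\theta(x)=Y\big(x,\nabla\ell_\theta(x),\ell_\theta(x)/h\big)+O(h)\qquad\text{uniformly on }\{|\ell_\theta(x)|\le Th\}.
\end{equation}
For $a>0$ and $|e|=1$ it is given by
\begin{equation}\label{eq:Yformula}
Y(x,ae,t)=\frac{a^p}{2\pi}\int_\R e^{i\tau t/a}\chi(q(x,\tau e))(i\tau)^{-p-1}\dd\tau .
\end{equation}
\end{lemma}

The third computes the inner products of nodes. Part (ii) is the only place where curvature is used to prove (c).

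\begin{lemma}\label{lem:gram}
For admissible $g$ put $Q_h(\theta,\theta')=h^{-2p-1}\ip{\varphi_\theta}{(I+h^{-2s}K[g])^{-1}\varphi_{\theta'}}$.
\begin{enumerate}
\item[(i)] We have $Q_h(\theta,\theta)\le C$ for all $h>0$, and $Q_h(\theta,\theta)\to\T[\sigma[g]](\theta)$ uniformly as $h\to0$.
\item[(ii)] If $\M$ is curved and $\eps>0$, then $\{\theta':|Q_h(\theta,\theta')|>\eps\}$ has measure $o(h^d)$ as $h\to0$, uniformly in $\theta$.
\end{enumerate}
\end{lemma}

Next come two probabilistic lemmas. One gives the order of the error on every manifold, with no logarithmic loss.

\begin{lemma}\label{lem:order}
For fixed $\lambda>0$ we have $\E R_n\asymp(I+n^\alpha K[\psi])^{-1}$.
\end{lemma}

The other turns small pairwise inner products into an exact formula. That incoherence leads to the spectra of free probability is known for random subsets of tight frames \cite{HZG,Kun}. We need a version with relative error for each individual vector, and with no assumption of tightness.

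\begin{lemma}\label{lem:cavity}
Let $\eta$ be a Poisson process on $\Theta$ with finite intensity $\nu$. Let $\theta\mapsto\phi_\theta\in L^2(\M)$ and $\theta\mapsto\beta_\theta\ge\beta_0$ be bounded and measurable, where $0<\beta_0\le1$. Put
\[
G=\Big(I+\int\beta_\theta\,\phi_\theta\otimes\phi_\theta\dd\nu\Big)^{-1},\quad \omega_\theta=\beta_\theta^{1/2}G^{1/2}\phi_\theta,\quad F(f)=\Big\langle f,\Big(I+\sum_{\theta\in\eta}\phi_\theta\otimes\phi_\theta\Big)^{-1}f\Big\rangle .
\]
Suppose that for all $\theta\in\Theta$ and $y\in L^2(\M)$,
\begin{equation}\label{eq:hyp}
\big|\beta_\theta+\|\omega_\theta\|^2-1\big|\le\eps\le\frac{\beta_0}2,\qquad \int|\ip{\omega_\theta}{\omega_{\theta'}}|\,\ip{\omega_{\theta'}}y^2\dd\nu(\theta')\le\gamma\|y\|^2 .
\end{equation}
Let $J\ge1$ be an integer with $J\gamma^{1/4}\le\beta_0/4$, and let $\vartheta=1-\beta_0/4$. If $\ip f{Gf}=1$, there is a random vector $z=z(\eta)$ with $\E\ip z{Gz}\le\vartheta^J$ and
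\[
\E\big(1-F(f)\big)_++\E\big(F(f-z)-1\big)_+\le C\big(\eps+\vartheta^{J/2}+J\gamma^{1/4}\big),
\]
where $C$ depends only on $\beta_0$.
\end{lemma}

It is immediate that (c) implies (b). We prove the other two implications.

\subsubsection{Curvature implies the formula}

Assume (a), and normalize $\ip f{G_nf}=1$. Fix a small $\eps>0$ and an integer $J$. For $t\in\{1-2\eps,1+\eps\}$ let $N_t$ be Poisson with mean $tn$, independent of the nodes. The first $N_t$ nodes form a Poisson process with intensity $\mathrm d\nu=tn\psi\dd\theta$. We apply Lemma~\ref{lem:cavity} with
\[
\phi_\theta=\lambda_n^{-1/2}\varphi_\theta,\qquad \beta_\theta=\frac\lambda{t\,c_\lambda(\theta)},\qquad \beta_0=\frac\lambda{2\max c_\lambda}.
\]
Then $G=G_n$. With $Q_h$ formed from $g=\psi/c_\lambda$, we have
\[
\ip{\omega_\theta}{\omega_{\theta'}}=\frac{Q_h(\theta,\theta')}{t\sqrt{c_\lambda(\theta)c_\lambda(\theta')}} .
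\]
Lemma~\ref{lem:gram}(i) and \eqref{eq:fp} show that $\beta_\theta+\|\omega_\theta\|^2\to1/t$ uniformly. So for large $n$ the first condition in \eqref{eq:hyp} holds with $4\eps$ in place of $\eps$, and in particular $\|\omega_\theta\|\le1$. Since $\int\omega_\theta\otimes\omega_\theta\dd\nu=I-G\preceq I$, the second condition holds, for any $\delta>0$, with
\[
\gamma=\delta+\sup_\theta\nu\{\theta':|\ip{\omega_\theta}{\omega_{\theta'}}|>\delta\}.
\]
As $\mathrm d\nu\le Ch^{-d}\dd\theta$, Lemma~\ref{lem:gram}(ii) lets us take $\gamma\to0$.

For $t=1+\eps$ we have $N_t\ge n$ with probability tending to one, and then $\Err_n(f)\ge F(f)$. Hence
\[
\E(1-\Err_n(f))_+\le C(\eps+\vartheta^{J/2})+o(1).
\]

For $t=1-2\eps$ consider the event $N_t\le(1-\eps)n$. Its complement is independent of the nodes and has probability $o(1)$, so by Lemmas~\ref{lem:symbol} and \ref{lem:order} it contributes $o(1)$ to $\E\,\Err_n(f)$. On the event, approximate $f-z$ by the first $N_t$ nodes and $z$ by the last $\lfloor\eps n\rfloor$ of the $n$ nodes. Let $F'(z)$ be the error of the second approximation, with penalty $\lambda_n$. Adding the two networks gives
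\[
\Err_n(f)\le(1+\eps)F(f-z)+(1+\eps^{-1})F'(z).
\]
The second group of nodes is independent of $z$. By Lemmas~\ref{lem:symbol} and \ref{lem:order}, the expectation of $F'(z)$ over the event is at most $C_\eps\E\ip z{G_nz}\le C_\eps\vartheta^J$. Altogether,
\[
\limsup_{n\to\infty}\ \sup_{\ip f{G_nf}=1}\E|\Err_n(f)-1|\le C(\eps+\vartheta^{J/2})+C_\eps\vartheta^J ,
\]
where $C$ and $\vartheta$ do not depend on $\eps$ or $J$, and $C_\eps$ does not depend on $J$. Letting $J\to\infty$ and then $\eps\to0$ proves (c).

\subsubsection{Curvature is necessary}

Suppose that (b) holds and that $\mathcal H(\M\cap A)>0$ for some affine subspace $A$ of dimension $d-1$. We find a set of nodes of probability at least $\kappa/n$, any one of which reduces the error for a certain target by a fixed factor.

Let $x_0$ be a density point of $\M\cap A$ in $A$. Every direction in $A$ is a limit of secants of $\M$ at $x_0$, so $A-x_0\subset T_{x_0}\M$. Choose a unit vector $w_0\in T_{x_0}\M$ orthogonal to $A-x_0$, and put $\theta_0=(w_0,-\ip{w_0}{x_0})\in\Theta_\M$. Apply Lemma~\ref{lem:profile} with $g=1$ and some $\chi\ne0$. By \eqref{eq:Yformula} there is $t_0$ with $Y(x_0,w_0,t_0)\ne0$.

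Fix a small $\eps>0$. The set $Z=\{x\in\M\cap A:|x-x_0|\le\eps\}$ lies in $\Sigma_{\theta_0}$, and $\mathcal H(Z)>0$. Let $Z_h$ consist of the points reached from $Z$ by the flow of $\nabla\ell_{\theta_0}/|\nabla\ell_{\theta_0}|^2$ at times in $[(t_0-\eps)h,(t_0+\eps)h]$. Then $\vol(Z_h)\ge\kappa h$ for small $h$. Let
\[
E_h=\big\{\theta:\ |w-w_0|\le\eps,\ \ |\ell_\theta(x)|\le\eps h\text{ for all }x\in A\text{ with }|x-x_0|\le1\big\}.
\]
Membership confines $b$ and $d-1$ coordinates of $w$ to intervals of length of order $h$. Also $\psi$ is bounded below near $\theta_0$. Hence $\PP(\theta_1\in E_h)\ge\kappa h^d=\kappa/n$.

For $\theta\in E_h$ and $x\in Z_h$ we have $\ell_\theta(x)/h=t_0+O(\eps)$ and $\nabla\ell_\theta(x)=w_0+O(\eps)$. By \eqref{eq:Y}, if $\eps$ and then $h$ are small enough, $U_\theta$ has constant sign on $Z_h$ and is bounded away from zero there. So $y=\chi(hP)\mathbf 1_{Z_h}$ satisfies
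\begin{equation}\label{eq:witness}
|\ip y{\varphi_\theta}|\ge\kappa h^p\vol(Z_h)\quad(\theta\in E_h),\qquad \ip y{(I+n^\alpha K[1])y}\le C\vol(Z_h).
\end{equation}

Let $R'$ be $R_n$ with the last node omitted, and put $\bar G=\E R'$. Since $\lambda_n/\lambda_{n-1}\to1$, statement (b) also holds for $R'$, and $\bar G^{-1}\asymp I+n^\alpha K[1]$ by Lemmas~\ref{lem:symbol} and \ref{lem:order}. Polarizing (b) gives, uniformly in $f$ and $f'$,
\[
\E\big|\ip f{(R'-\bar G)f'}\big|=o(1)\,\ip f{\bar Gf}^{1/2}\ip{f'}{\bar Gf'}^{1/2}.
\]
Moreover $\ip{\varphi_\theta}{\bar G\varphi_\theta}\le C\lambda_n$ by Lemma~\ref{lem:gram}(i). Let $f$ be the multiple of $\bar G^{-1}y$ with $\ip f{\bar Gf}=1$. By the Sherman--Morrison formula, conditionally on $\theta_n=\theta$,
\[
\Err_n(f)=1-\Gamma(\theta)+o(1),\qquad \Gamma(\theta)=\frac{\ip f{\bar G\varphi_\theta}^2}{\lambda_n+\ip{\varphi_\theta}{\bar G\varphi_\theta}},
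\]
where the last term tends to zero in probability, uniformly in $\theta$.

On the one hand, $\int\Gamma\psi\dd\theta\le\lambda_n^{-1}\ip{\bar Gf}{K[\psi]\bar Gf}\le C/n$, so $\Err_n(f)\to1$ in probability. On the other hand, \eqref{eq:witness} gives $\Gamma\ge2\kappa_0$ on $E_h$ for some $\kappa_0>0$. Let $X$ be the number of $k\le n$ with $\theta_k\in E_h$. By symmetry among the nodes,
\[
\E\big[X\,\mathbf 1\{\Err_n(f)\le1-\kappa_0\}\big]=(1-o(1))\,\E X .
\]
Since $X$ is binomial and $\E X\ge\kappa$, we have $\E X^2\le C(\E X)^2$. By the Cauchy--Schwarz inequality, $\PP(\Err_n(f)\le1-\kappa_0)$ stays bounded away from zero. This contradiction shows that (b) implies (a). \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:opt}

Put $\sigma_\lambda=\sigma[\psi/c_\lambda]$. As $\lambda\downarrow0$, these functions increase to a limit $\sigma_0$ with values in $(0,\infty]$. We first prove a more precise statement.

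\begin{theorem}\label{thm:optfull}
Under the hypotheses of Theorem~\ref{thm:opt},
\begin{align}
\lim_{n\to\infty}n^{2r/d}\,\E\dist(f,\mathcal V_n)^2&=\frac{dW}{2r}\,\Sn(r/s)\avg\big(\sigma_0^{-r/s}\big),\label{eq:law}\\
W\,\Sn(1/\alpha)\avg\big(\sigma_0^{1/\alpha}\big)&=\PP(\theta_1\in\Theta_\M).\label{eq:constraint}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: degrees of freedom.} Let $R^{(k)}$ be $R_n$ with node $k$ omitted, and put $X_k=\lambda_n^{-1}\ip{\varphi_{\theta_k}}{R^{(k)}\varphi_{\theta_k}}$. The Sherman--Morrison formula gives $\tr(I-R_n)=\sum_kX_k/(1+X_k)$. Apply Theorem~\ref{thm:main} to the other $n-1$ nodes, with target $\varphi_{\theta_k}$. By Lemma~\ref{lem:gram}(i) and \eqref{eq:fp}, $1+X_k-c_\lambda(\theta_k)/\lambda\to0$ in probability. Therefore
\begin{equation}\label{eq:df}
n^{-1}\E\tr(I-R_n)\to\mathcal D(\lambda).
\end{equation}

By \eqref{eq:fp} and \eqref{eq:mass}, $W\Sn(1/\alpha)\avg(\sigma_\lambda^{1/\alpha})=\mathcal D(\lambda)\le1$. So $\sigma_0$ is finite almost everywhere. Formula \eqref{eq:crofton}, applied to the indicator of $\{\sigma_0=\infty\}$, then shows that $\T[\sigma_0]>0$ almost everywhere on $\Theta_\M$. We have $c_\lambda\ge\T[\sigma_0]$, while $c_\lambda=\lambda$ outside $\Theta_\M$. Hence
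\begin{equation}\label{eq:D0}
\lim_{\lambda\downarrow0}\mathcal D(\lambda)=\PP(\theta_1\in\Theta_\M),
\end{equation}
and \eqref{eq:constraint} follows by monotone convergence.

\emph{Step 2: positive $\lambda$.} Let $\mathcal C=(I-\Delta)^{-r-d/2}$. We claim that for admissible $g$,
\begin{equation}\label{eq:trace}
h^{-2r}\tr\big(\mathcal C(I+h^{-2s}K[g])^{-1}\big)\to\frac1{(2\pi)^d}\int_{S\M}\int_0^\infty\frac{\tau^{-2r-1}\dd\tau}{1+\sigma[g]\tau^{-2s}}=\frac{dW}{2r}\Sn(r/s)\avg\big(\sigma[g]^{-r/s}\big).
\end{equation}
By Lemma~\ref{lem:symbol}, increasing $g$ by at most $\eps$ increases $K[g]$ by a factor of at most $1+C\eps$. So we may assume that $g$ is smooth, and the operator in the trace is $\mathcal C\,(I+(hP)^{-2s})^{-1}$. For $\chi\in C_c^\infty((0,\infty))$, the composition rule shows that $h^{-2r-d}\mathcal C\chi(hP)$ has a kernel as in Lemma~\ref{lem:calculus}, with leading symbol $|\xi|^{-2r-d}\chi(q)$. Integrating it over the diagonal gives
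\[
h^{-2r}\tr(\mathcal C\chi(hP))\to(2\pi)^{-d}\int_{T^*\M}|\xi|^{-2r-d}\chi(q).
\]
In particular, $\tr(\mathcal C\mathbf 1_{[\Lambda,2\Lambda]}(P))\le C\Lambda^{-2r}$ for all $\Lambda>0$. So the band $[\Lambda,2\Lambda]$ contributes at most $C\min\{(h\Lambda)^{2s-2r},(h\Lambda)^{-2r}\}$ to the left side of \eqref{eq:trace}. These bounds are summable over dyadic values of $h\Lambda$, which justifies replacing $\chi$ by $(1+t^{-2s})^{-1}$ and proves the claim. Since Theorem~\ref{thm:main} is uniform in the target, we obtain
\begin{equation}\label{eq:ridgelaw}
h^{-2r}\,\E\tr(\mathcal CR_n)\to\frac{dW}{2r}\Sn(r/s)\avg\big(\sigma_\lambda^{-r/s}\big).
\end{equation}

\emph{Step 3: removing the penalty.} Let $O_n$ be $R_n$ minus the orthogonal projection onto $\mathcal V_n^\perp$. Then
\[
\E\dist(f,\mathcal V_n)^2=\E\tr(\mathcal CR_n)-\E\tr(\mathcal CO_n),\qquad 0\preceq O_n\preceq R_n,
\]
and $\tr O_n=\dim\mathcal V_n-\tr(I-R_n)$. By Sard's theorem, for almost every $\theta\notin\Theta_\M$ the function $\ell_\theta$ has no zero on $\M$. Then $\varphi_\theta$ is a polynomial of degree at most $p$ on each component of $\M$, and all such nodes lie in one finite-dimensional space. With \eqref{eq:df}, this gives
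\[
\limsup_{n\to\infty}n^{-1}\E\tr O_n\le\PP(\theta_1\in\Theta_\M)-\mathcal D(\lambda).
\]
Split $\mathcal C=\mathcal C_1+\mathcal C_2$, where $\mathcal C_1$ is the part on which $\sqrt{-\Delta}\le\eps/h$. Then $\tr(\mathcal C_2O_n)\le(h/\eps)^{2r+d}\tr O_n$. For $\lambda\le1$, monotonicity in $\lambda$ and Lemmas~\ref{lem:symbol} and \ref{lem:order} give $\E R_n\preceq Ch^{2s}(I-\Delta)^s$, with $C$ independent of $\lambda$. By Weyl's law, $\E\tr(\mathcal C_1O_n)\le C\eps^{2s-2r}h^{2r}$ for small $h$. Hence
\[
\limsup_{n\to\infty}h^{-2r}\E\tr(\mathcal CO_n)\le C\eps^{2s-2r}+\eps^{-2r-d}\big(\PP(\theta_1\in\Theta_\M)-\mathcal D(\lambda)\big).
\]
Let $\lambda\downarrow0$, using \eqref{eq:D0} and \eqref{eq:ridgelaw}, and then let $\eps\downarrow0$. This proves \eqref{eq:law}.
\end{proof}

We now deduce Theorem~\ref{thm:opt}. The number $\Err_n^{\mathrm{opt}}$ is the sum of the eigenvalues of $\mathcal C$ after the $n$ largest. By Weyl's law it is asymptotic to $\frac d{2r}W^{1+2r/d}n^{-2r/d}$. So the limit in \eqref{eq:opt} equals $\Sn(r/s)W^{-2r/d}\avg(\sigma_0^{-r/s})$. Jensen's inequality and \eqref{eq:constraint} give
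\begin{equation}\label{eq:jensen}
\avg\big(\sigma_0^{-r/s}\big)\ge\avg\big(\sigma_0^{1/\alpha}\big)^{-2r/d}\ge\big(W\Sn(1/\alpha)\big)^{2r/d},
\end{equation}
which is \eqref{eq:opt}.

By the coarea formula, rule \eqref{eq:rule} has density $\psi=\T[1]/Z$, where $Z=\int\T[1]\dd\theta$. This density is admissible and vanishes outside $\Theta_\M$. The function $\sigma[1]$ is a constant, and \eqref{eq:mass} with $g=1$ gives $Z=W\Sn(1/\alpha)\sigma[1]$. Put $\bar\sigma=\max\sigma_\lambda$. Then $c_\lambda\ge\bar\sigma^{1/\alpha-1}\T[1]$, so $\psi/c_\lambda\le\bar\sigma^{1-1/\alpha}/Z$. Applying $\sigma[\,\cdot\,]$ gives $\bar\sigma\le\bar\sigma^{1-1/\alpha}\sigma[1]/Z$, that is,
\[
W\Sn(1/\alpha)\,\bar\sigma^{1/\alpha}\le1 .
\]
Thus $W\Sn(1/\alpha)\sigma_0^{1/\alpha}\le1$ everywhere. By \eqref{eq:constraint} this function has mean one, so it equals one almost everywhere. Both inequalities in \eqref{eq:jensen} are then equalities. \qed

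\subsection{Proof of Theorem~\ref{thm:noise}}\label{sec:noise}

By the spectral theorem, $n^\alpha\ip f{G_nf}=\ip f{(n^{-\alpha}+K[\psi/c_\lambda])^{-1}f}$ increases to $\mathcal Q(\lambda)$. By Lemma~\ref{lem:symbol} the limit is finite exactly when $f\in H^s(\M)$. Theorem~\ref{thm:main} gives the first claim.

Now let $f\in H^s(\M)$; in this proof constants may depend on $f$ and $\varsigma$. Write $\bar f=R_nf$ for the residual of the ridge problem with unlimited data. Direct differentiation gives
\[
\|\bar f\|^2=(1-\lambda\partial_\lambda)\Err_n(f),\qquad \tr\big((I-R_n)^2\big)=(1+\lambda\partial_\lambda)\tr(I-R_n).
\]
As functions of $\lambda$, both $n^\alpha\E\,\Err_n(f)/\lambda$ and $n^{-1}\E\tr(I-R_n)$ have the form $\int_{[0,\infty)}(t+\lambda)^{-1}\dd\mu(t)$ with $\mu\ge0$. They are holomorphic for $\operatorname{Re}\lambda>0$ and bounded by their values at $\operatorname{Re}\lambda$. By Vitali's theorem their limits are analytic and their derivatives converge. With \eqref{eq:df}, we get
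\begin{equation}\label{eq:derivs}
n^\alpha\E\|\bar f\|^2\to\mathcal Q-\lambda\mathcal Q',\qquad n^{-1}\E\tr\big((I-R_n)^2\big)\to\mathcal D+\lambda\mathcal D' .
\end{equation}

Condition on the nodes. Put $V=\vol(\M)$, $\Phi(x)=(\varphi_{\theta_k}(x))_{k\le n}$ and
\[
H=\int_\M\Phi\Phi^T,\qquad \hat H=\frac Vm\sum_j\Phi(x_j)\Phi(x_j)^T,\qquad M=H+\lambda_nI,\qquad \hat M=\hat H+\lambda_nI .
\]
Then $\Phi(x)^TM^{-1}\Phi(x)\le Cn/\lambda_n\le Cn^\alpha$. Fix $\eps\in(0,1/2)$. The matrix $M^{-1/2}\hat MM^{-1/2}$ has mean $I$ and is a sum of $m$ independent positive semidefinite matrices of norm at most $Cn^\alpha/m$. By the matrix Chernoff inequality \cite[Theorem~1.1]{Tro}, the event
\[
\mathcal A=\{(1-\eps)M\preceq\hat M\preceq(1+\eps)M\}
\]
fails with probability at most $2n\exp(-\kappa\eps^2m/n^\alpha)$, which decays faster than any power of $n$. Comparison with $v=0$ gives $\|\hat f\|^2\le Cn^\alpha m^{-1}\sum_jy_j^2$, and $f$ is bounded because $s>d/2$. Since $\mathcal A$ is independent of the noise, its complement contributes $o(n^{-\alpha})$ to the risk.

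The normal equations give $f-\hat f=\bar f-\Phi^T\hat M^{-1}(\zeta_1+\zeta_2)$, where
\[
\zeta_1=\frac Vm\sum_j\Phi(x_j)\bar f(x_j)-\int_\M\Phi\bar f,\qquad \zeta_2=\frac Vm\sum_j\Phi(x_j)\xi_j .
\]
On $\mathcal A$ we have $\|\Phi^T\hat M^{-1}\zeta_1\|^2\le4\zeta_1^TM^{-1}\zeta_1$. The right side has expectation at most $C(n^\alpha/m)\|\bar f\|^2=o(1)\|\bar f\|^2$. Averaging over the noise removes the cross terms with $\zeta_2$. On $\mathcal A$ it leaves the term
\[
\frac{\varsigma^2V}m\tr\big(H\hat M^{-1}\hat H\hat M^{-1}\big)=\frac{\varsigma^2V}m\Big(\tr\big((HM^{-1})^2\big)+O(\eps n)\Big).
\]
To see this equality, conjugate by $M^{-1/2}$: the four factors become bounded, and removing a hat changes a factor by $O(\eps)$. Finally $\tr((HM^{-1})^2)=\tr((I-R_n)^2)$. Average over the nodes, use \eqref{eq:derivs}, and let $\eps\to0$. \qed

\subsection{Proofs of technical lemmas}\label{sec:lemmas}

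\subsubsection{Proof of Lemma~\ref{lem:symbol}: the symbol}

Let $g$ be smooth and $t,t'\in(-B,B)$. The integral $\int g(w,b)\rho(t+b)\rho(t'+b)\dd b$ is the integral of the smooth function $g(w,b)(t+b)^p(t'+b)^p/p!^2$ over $[\max(-t,-t'),B]$. It is therefore the mean of the integrals over $[-t,B]$ and $[-t',B]$, minus half the integral over the interval between $-t$ and $-t'$. The mean is smooth in $(w,t,t')$, and the remaining term equals
\[
\frac{(-1)^{p+1}}{2\,p!^2}\,|t-t'|^{2p+1}\int_0^1g\big(w,-(1-u)t-ut'\big)u^p(1-u)^p\dd u .
\]
Put $t=\ip wx$ and $t'=\ip wy$, and integrate in $w$. Up to a smooth function, the kernel of $K[g]$ is $k(x,y,x-y)$, where
\[
k(x,y,z)=\int_{\mathbb S^{N-1}}|\ip wz|^{2p+1}a(w,x,y)\dd w
\]
and $a$ is smooth. This function is homogeneous of degree $2p+1$ in $z$. It is smooth for $z\ne0$, as one sees by rotating the variable $w$ along with $z$.

In a chart, the difference of two nearby points of $\M$ is a smooth injective matrix applied to the difference of their coordinates. So the kernel has the same structure in coordinates, now with $z\in\R^d$. After a cutoff in $z$, its Fourier transform in $z$ is a classical amplitude of order $-d-2p-1=-2s$. Hence $K[g]$ is a classical pseudodifferential operator. Its principal symbol is the Fourier transform on $T_x\M$, away from the origin, of
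\[
k(x,x,z)=\int g(w,-\ip wx)E(\ip wz)\dd w,\qquad E(t)=\frac{(-1)^{p+1}|t|^{2p+1}}{2(2p+1)!}.
\]
We have $\hat E(\tau)=|\tau|^{-2p-2}$ for $\tau\ne0$. So this transform, tested against $\Psi\in C_c^\infty(T_x\M\setminus\{0\})$, equals
\[
(2\pi)^{d-1}\int g(w,-\ip wx)\int_\R\frac{\Psi(\tau\Pi_xw)}{|\tau|^{2p+2}}\dd\tau\dd w=\int\sigma[g]\Big(x,\frac\xi{|\xi|}\Big)|\xi|^{-2s}\Psi(\xi)\dd\xi ,
\]
by \eqref{eq:polar}. Since $\sigma[g]>0$, the operator is elliptic.

Suppose $K[g]f=0$. Then $\ip f{\varphi_\theta}=0$ on $\Theta_\M$. For almost every $w$ we have $\Pi_xw\ne0$ for almost every $x$. For such $w$, the image of the measure $f\dd x$ under $x\mapsto-\ip wx$ has a density, which vanishes outside the open set $\{b:(w,b)\in\Theta_\M\}$. This density is the distributional derivative of order $p+1$ of $b\mapsto\ip f{\varphi_{(w,b)}}$, so it also vanishes inside that set. The Fourier transform of $f\dd x$ in $\R^N$ thus vanishes on almost every line through the origin, and $f=0$.

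Finally, any admissible $g$ lies between a constant and a smooth admissible function, obtained as a sum of bumps with rapidly decreasing coefficients. Since $K[g]$ is monotone in $g$, the last claim follows from Lemma~\ref{lem:calculus}. \qed

\subsubsection{Proof of Lemma~\ref{lem:profile}: a node at resolution $h$}

Suppose first that $\ell_\theta(x)\le0$. Then $\varphi_\theta(y)=0$ unless $\dist(x,y)\ge|\ell_\theta(x)|$, and always
\[
\varphi_\theta(y)\le\big(|\nabla\ell_\theta(x)|\dist(x,y)+C\dist(x,y)^2\big)^p .
\]
The kernel bound in \eqref{eq:kernel} gives the pointwise estimate in \eqref{eq:U}. If $\ell_\theta(x)>0$, write $\varphi_\theta=\ell_\theta^p/p!-(-1)^p\varphi_{-\theta}$. The first term is uniformly smooth, so by \eqref{eq:kernel} it contributes $O(h^j)$ for every $j$. The previous case applies to the second term. The integral estimate in \eqref{eq:U} follows from \eqref{eq:kato} and \eqref{eq:kernel} with $j=p+1$, on letting $\eps\to0$.

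Let $k_x$ be the inverse Fourier transform of $\chi(q(x,\cdot))$ on $T_x\M$. It is a real, even Schwartz function. Define
\[
Y(x,\xi,t)=\int_{T_x\M}k_x(z)\rho(t+\ip\xi z)\dd z ,
\]
which is continuous. If $|\ell_\theta(x)|\le Th$, Taylor's formula in coordinates gives
\[
h^{-p}\varphi_\theta(x+hz)=\rho\big(\ell_\theta(x)/h+\ip{\nabla\ell_\theta(x)}z\big)+O\big(h(1+|z|)^{2p}\big).
\]
Inserting this into the kernel of Lemma~\ref{lem:calculus} proves \eqref{eq:Y}. Formula \eqref{eq:Yformula} follows from $\hat\rho(\tau)=(i\tau)^{-p-1}$ for $\tau\ne0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:gram}: inner products of nodes}

\emph{Reductions.} Let $g$ be smooth, so that $(I+h^{-2s}K[g])^{-1}=\gamma_0(hP)$ with $\gamma_0(t)=t^{2s}/(1+t^{2s})$. By \eqref{eq:U}, $\|U_\theta\|^2\le Ch$. Taking $\chi=1$ on $[1,2]$, we get
\[
\|\mathbf 1_{[\Lambda,2\Lambda]}(P)\varphi_\theta\|^2\le C\Lambda^{-2p-1}
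\]
for $\Lambda\ge1$, and this bound is trivial for $\Lambda<1$. The band $[\Lambda,2\Lambda]$ therefore contributes at most $C\min\{(h\Lambda)^d,(h\Lambda)^{-2p-1}\}$ to $Q_h(\theta,\theta)$. Summing over dyadic bands gives $Q_h(\theta,\theta)\le C$. By Lemma~\ref{lem:symbol}, this bound extends to every admissible $g$.

If $g$ is only continuous, choose a smooth $\tilde g$ with $g\le\tilde g\le g+\delta$. Then $K[g]\preceq K[\tilde g]\preceq(1+C\delta)K[g]$. By the Cauchy--Schwarz inequality, the two functions $Q_h$ differ by $O(\delta)$ uniformly, and so do the proposed limits. We may therefore assume that $g$ is smooth.

Given $L>1$, choose $\chi\in C_c^\infty((0,\infty))$ with $\chi^2\le\gamma_0$ and with equality on $[1/L,L]$. The dyadic bounds and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trunc}
Q_h(\theta,\theta')=h^{-1}\ip{U_\theta}{U_{\theta'}}+O(1/L).
\end{equation}
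Let $\zeta_\theta\in[0,1]$ be a continuous function of $|\nabla\ell_\theta|$ that vanishes below $\delta$ and equals one above $2\delta$. Define the measures
\[
\mathrm d\mu_{h,\theta}=h^{-1}\zeta_\theta\mathbf 1\{|\ell_\theta|\le Th\}\dd x .
\]
Where $\zeta_\theta\ne1$ or $|\ell_\theta|>Th$, we have $|U_\theta|\le C_L(\delta+h+T^{-2})$ by \eqref{eq:U}. Since $\int|U_{\theta'}|\le C_Lh$,
\begin{equation}\label{eq:local}
\Big|h^{-1}\ip{U_\theta}{U_{\theta'}}-\int U_\theta U_{\theta'}\dd\mu_{h,\theta}\Big|\le C_L(\delta+h+T^{-2}).
\end{equation}

\emph{Proof of (i).} By \eqref{eq:Y} and \eqref{eq:coarea}, the integral $\int U_\theta^2\dd\mu_{h,\theta}$ converges uniformly to
\[
\int_{\Sigma_\theta}\frac{\zeta_\theta}{|\nabla\ell_\theta|}\int_{-T}^TY(x,\nabla\ell_\theta,t)^2\dd t\dd\mathcal H .
\]
Let $T\to\infty$ and then $\delta\to0$. By \eqref{eq:Yformula}, Plancherel's theorem and \eqref{eq:kato}, this expression converges uniformly to
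\[
\int_{\Sigma_\theta}|\nabla\ell_\theta|^{2p}\,\frac1{2\pi}\int_\R\frac{\chi(q(x,\tau e))^2}{|\tau|^{2p+2}}\dd\tau\dd\mathcal H,\qquad e=\frac{\nabla\ell_\theta}{|\nabla\ell_\theta|}.
\]
As $L\to\infty$, the inner integral, with its factor $1/(2\pi)$, converges uniformly to
\[
\frac1{2\pi}\int_\R\frac{|\tau|^{d-1}\dd\tau}{\sigma[g](x,e)+|\tau|^{2s}}=\frac{\sigma[g](x,e)^{1/\alpha-1}}{2s\sin(\pi/\alpha)} .
\]
With \eqref{eq:trunc} and \eqref{eq:local}, this proves (i).

\emph{Proof of (ii).} By compactness it suffices to treat sequences $h\to0$ and $\theta_h\to\theta$. Write $\mu_h=\mu_{h,\theta_h}$. By \eqref{eq:U}, the region $|\ell_{\theta'}|>Th$ contributes at most $C_LT^{-2}$ to the integral in \eqref{eq:local}. Hence
\[
|Q_h(\theta_h,\theta')|\le C/L+C_L(\delta+h+T^{-2})+C_L\,\mu_h\{|\ell_{\theta'}|\le Th\}.
\]
Fix $L$, and then $\delta$ and $T$, so that the first two terms total at most $\eps/2$ for small $h$. Then $|Q_h(\theta_h,\theta')|>\eps$ implies $\mu_h\{|\ell_{\theta'}|\le Th\}\ge\eps_1$, where $\eps_1>0$ is fixed.

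By \eqref{eq:coarea}, $\mu_h$ converges weakly to the finite measure $\mathrm d\mu=2T\zeta_\theta|\nabla\ell_\theta|^{-1}\dd\mathcal H$ on $\Sigma_\theta$. Because $\M$ is curved, $\mu$ gives no mass to affine subspaces of dimension $d-1$. By Fubini's theorem, $\mu^{\otimes(d+1)}$-almost every tuple $(x_0,\dots,x_d)$ is affinely independent. Let $\mathcal B$ be the closed set of tuples for which the matrix with columns $x_i-x_0$, $1\le i\le d$, has a singular value at most $a$. By the portmanteau theorem we can fix $a>0$ so that $\mu_h^{\otimes(d+1)}(\mathcal B)\le\eps_1^{d+1}/2$ for small $h$. Therefore $|Q_h(\theta_h,\theta')|>\eps$ implies
\begin{equation}\label{eq:tuples}
\int_{\mathcal B^c}\prod_{i=0}^d\mathbf 1\{|\ell_{\theta'}(x_i)|\le Th\}\dd\mu_h^{\otimes(d+1)}\ge\frac{\eps_1^{d+1}}2 .
\end{equation}
Fix a tuple outside $\mathcal B$. If the product is nonzero, then the projection of $w'$ onto the $d$-dimensional span of the $x_i-x_0$ has length $O(h)$, and $b'$ lies in an interval of length $2Th$ determined by $w'$. Since $N>d$, these $\theta'$ form a set of measure $O(h^{d+1})$. So the left side of \eqref{eq:tuples} has integral $O(h^{d+1})$ in $\theta'$, and Markov's inequality finishes the proof. \qed

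\subsubsection{Proof of Lemma~\ref{lem:order}: the order of the error}

Write $K=K[\psi]$. Operator convexity of the inverse gives $\E R_n\succeq(I+n^\alpha K/\lambda)^{-1}$. For the upper bound we repeat the Monte Carlo step of \cite{IP,NNSSS} on a sequence of scales, each correcting the sampling error of the previous one. A related multilevel scheme was used by Krieg \cite{Kri}.

Put $\|f\|_t^2=t\ip f{(K+t)^{-1}f}$. Lemma~\ref{lem:gram}(i) with $t=h^{2s}$ gives $\|\varphi_\theta\|_t^2\le C_0t^{1-1/\alpha}$ for all $t>0$, where we take $C_0\ge1$. Let $t_j=2^jt_0$, and let $J\ge0$ be the first index with $t_J\ge1$. For $j<J$ reserve a separate group of $n_j=\lceil8C_0t_j^{-1/\alpha}\rceil$ nodes. This uses at most $C_1t_0^{-1/\alpha}$ nodes, so we may take $t_0=(C_1/n)^\alpha$.

Let $f_0=f$. Given $f_j$, put $y_j=(K+t_j)^{-1}f_j$ and $u_j(\theta)=\ip{\varphi_\theta}{y_j}$. Then
\[
f_j=t_jy_j+\int u_j\varphi_\theta\psi\dd\theta,\qquad \|t_jy_j\|^2+t_j\int u_j^2\psi\dd\theta=\|f_j\|_{t_j}^2 .
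\]
Give node $k$ of group $j$ the weight $v_k=u_j(\theta_k)/n_j$, and give unused nodes weight zero. Let $f_{j+1}$ be $\int u_j\varphi_\theta\psi\dd\theta$ minus the output of group $j$. This group is independent of $f_j$, so
\[
\E\|f_{j+1}\|_{t_{j+1}}^2\le\frac{C_0t_{j+1}^{1-1/\alpha}}{n_j}\,\E\int u_j^2\psi\dd\theta\le\frac14\E\|f_j\|_{t_j}^2 .
\]
The residual of the whole network is $\sum_{j<J}t_jy_j+f_J$, and $\|f_J\|\le C\|f_J\|_{t_J}$. By Minkowski's inequality its mean square norm is at most $C\|f\|_{t_0}^2$. Moreover,
\[
\E|v|^2\le\sum_{j<J}\frac{4^{-j}\|f\|_{t_0}^2}{t_jn_j}\le Cn^{\alpha-1}\|f\|_{t_0}^2 .
\]
Hence $\E\,\Err_n(f)\le C\|f\|_{t_0}^2\le C\ip f{(I+n^\alpha K)^{-1}f}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cavity}: from incoherence to an exact formula}

We build approximate solutions of the ridge problem and of its dual. As in the cavity method of statistical physics, the weight of a node is computed from the residual obtained without that node. Constants in this proof depend only on $\beta_0$. Write $Q_{\theta\theta'}=\ip{\omega_\theta}{\omega_{\theta'}}$, and note that
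\[
\|\omega_\theta\|^2\le1-\beta_0/2,\qquad \int\omega_\theta\otimes\omega_\theta\dd\nu=I-G\preceq I .
\]
For unit vectors $x$ and $y$, the Cauchy--Schwarz inequality and \eqref{eq:hyp} give
\begin{equation}\label{eq:fourth}
\begin{split}
\Big(\int\ip{\omega_\theta}x^2\ip{\omega_\theta}y^2\dd\nu\Big)^2&\le\Big\|\int\ip{\omega_\theta}x\ip{\omega_\theta}y^2\omega_\theta\dd\nu\Big\|^2\\
&\le\iint|Q_{\theta\theta'}|\ip{\omega_\theta}y^2\ip{\omega_{\theta'}}y^2\dd\nu\dd\nu\le\gamma .
\end{split}
\end{equation}

\emph{Step 1: a chaos expansion.} Let $u_0=G^{1/2}f$, a unit vector, and
\[
u_{j+1}=-\Sk\big(\omega_\cdot\ip{\omega_\cdot}{u_j}\big),
\]
where the dot marks the variable of integration. Then $u_j$ lies in the chaos of order $j$. By \eqref{eq:isometry},
\[
\E\|u_{j+1}\|^2=\E\int\|\omega_\theta\|^2\ip{\omega_\theta}{u_j}^2\dd\nu+\E\iint Q_{\theta\theta'}\ip{\omega_{\theta'}}{D_\theta u_j}\ip{\omega_\theta}{D_{\theta'}u_j}\dd\nu\dd\nu .
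\]
The first term is at most $(1-\beta_0/2)\E\|u_j\|^2$. By symmetry, the second is at most $\E\iint|Q_{\theta\theta'}|\ip{\omega_{\theta'}}{D_\theta u_j}^2$, which is at most $j\gamma\,\E\|u_j\|^2$ by \eqref{eq:hyp} and \eqref{eq:chaos}. Since $J\gamma\le\beta_0/4$, we conclude that
\[
\E\|u_j\|^2\le\vartheta^j\qquad(0\le j\le J+1).
\]
Put $u=\sum_{j=0}^Ju_j$ and $u'=u-u_J$. By orthogonality, $\E\|u'\|^2\le\E\|u\|^2\le4/\beta_0$. Summing the recursion gives
\begin{equation}\label{eq:recursion}
u=u_0-\Sk\big(\omega_\cdot\ip{\omega_\cdot}{u'}\big),\qquad u+u_{J+1}=u_0-\Sk\big(\omega_\cdot\ip{\omega_\cdot}u\big).
\end{equation}
From the first identity, \eqref{eq:chaos} and \eqref{eq:fourth},
\begin{equation}\label{eq:value}
\E\big(\ip{u_0}u-1\big)^2\le J\,\E\int\ip{\omega_\theta}{u_0}^2\ip{\omega_\theta}{u'}^2\dd\nu\le CJ\gamma^{1/2}.
\end{equation}

\emph{Step 2: weights and residual.} Write out $\Sk$ in the second identity of \eqref{eq:recursion}. Its integral term is $(I-G)u$, so
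\[
u_0=Gu+\sum_{\theta\in\eta}\omega_\theta\ip{\omega_\theta}{u(\eta-\theta)}+u_{J+1}.
\]
Applying the bounded operator $G^{-1/2}$, we obtain
\begin{equation}\label{eq:decomp}
f-z=\bar f+\sum_{\theta\in\eta}a_\theta\phi_\theta ,
\end{equation}
where
\[
z=G^{-1/2}u_{J+1},\qquad \bar f=G^{1/2}u,\qquad a_\theta=\beta_\theta^{1/2}\ip{\omega_\theta}{u(\eta-\theta)} .
\]
Thus $\E\ip z{Gz}\le\vartheta^J$, and the Mecke formula gives $\E|a|^2\le C$.

At the exact minimizer, each weight equals the inner product of its node with the residual. We therefore compare $a_\theta$ with $a_\theta'=\ip{\phi_\theta}{\bar f}=\beta_\theta^{-1/2}\ip{\omega_\theta}{u(\eta)}$ for $\theta\in\eta$. By the Mecke formula,
\[
\E|a'-a|^2=\E\int\beta_\theta^{-1}\big(\ip{\omega_\theta}{u+D_\theta u}-\beta_\theta\ip{\omega_\theta}u\big)^2\dd\nu .
\]
Applying $D_\theta$ to the first identity in \eqref{eq:recursion} shows that the expression in parentheses equals
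\[
(1-\beta_\theta-\|\omega_\theta\|^2)\ip{\omega_\theta}u+\|\omega_\theta\|^2\ip{\omega_\theta}{u_J}-\Sk\big(Q_{\theta\,\cdot}\ip{\omega_\cdot}{D_\theta u'}\big).
\]
In $L^2(\PP\otimes\nu)$, the first two terms have squared norms at most $C\eps^2$ and $\vartheta^J$. By \eqref{eq:chaos}, \eqref{eq:hyp} and $|Q_{\theta\theta'}|\le1$, the third has squared norm at most
\[
J\,\E\iint Q_{\theta\theta'}^2\ip{\omega_{\theta'}}{D_\theta u'}^2\dd\nu\dd\nu\le J\gamma\,\E\int\|D_\theta u'\|^2\dd\nu\le CJ^2\gamma .
\]
With $\eps_*=\eps+\vartheta^{J/2}+J\gamma^{1/4}\le2$, we have shown that $\E|a'-a|^2\le C\eps_*^2$.

\emph{Step 3: duality.} By \eqref{eq:decomp}, $F(f-z)\le F^+:=\|\bar f\|^2+|a|^2$. Taking the inner product of \eqref{eq:decomp} with $\bar f$ gives
\[
F^+=\ip{u_0}u-\ip{u_{J+1}}u+a\cdot(a-a').
\]
So $\E|F^+-1|\le C\eps_*$, by \eqref{eq:value} and the Cauchy--Schwarz inequality. In the other direction, $\ip f{A^{-1}f}\ge2\ip f{\bar f}-\ip{\bar f}{A\bar f}$ for every positive invertible operator $A$. Hence
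\[
F(f)\ge F^-:=2\ip f{\bar f}-\|\bar f\|^2-|a'|^2=2\ip{u_0}u-F^++|a|^2-|a'|^2 ,
\]
and $\E|F^--1|\le C\eps_*$ as well. \qed

\section{Discussion}\label{sec:disc}

The usual benefit of a manifold model is that the intrinsic dimension replaces the ambient one in the rate. Our results show that the embedding matters too. When hyperplane sections are curved, the nodes of an RVFL network are nearly orthogonal at the scale that the network resolves. Its error is then deterministic to leading order, it can be computed from \eqref{eq:fp}, and it can be optimized over the sampling distribution.

Several questions remain. The curvature condition is qualitative, and we obtain no rate for the $o(1)$ terms. In particular, the width at which the limit becomes accurate may depend on the ambient dimension, even where the limit does not. We removed the ridge penalty for Mat\'ern targets, but not for an individual smooth target; this appears to need control of the smallest eigenvalues of the Gram matrix. The optimality of rule \eqref{eq:rule} is proved among admissible densities, and we do not know whether singular or width-dependent distributions can do better.

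Finally, our activations are powers of the ReLU. For the integrable and sigmoidal activations of \cite{IP,NNSSS}, with weights of size $n^{1/d}$, we expect the same mechanism. Nearly tangent hyperplanes are then no longer damped by a factor $|\nabla\ell_\theta|^{2p}$, and they would need a separate argument.

\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{BDKLS} Y.~Bahri, E.~Dyer, J.~Kaplan, J.~Lee, U.~Sharma. Explaining neural scaling laws. \emph{Proc. Natl. Acad. Sci. USA} 121, 2024.

\bibitem{CM} C.~Cheng, A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52, 2024.

\bibitem{DLM} L.~Defilippis, B.~Loureiro, T.~Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

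\bibitem{FW} Z.~Fu, Y.~Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.

\bibitem{HZG} M.~Haikin, R.~Zamir, M.~Gavish. Random subsets of structured deterministic frames have MANOVA spectra. \emph{Proc. Natl. Acad. Sci. USA} 114, 2017.

\bibitem{HSSV} D.~Hsu, C.~Sanford, R.~Servedio, E.-V.~Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. \emph{Conference on Learning Theory}, 2021.

\bibitem{IP} B.~Igelnik, Y.-H.~Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. \emph{IEEE Trans. Neural Netw.} 6, 1995.

\bibitem{Kri} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 2019.

\bibitem{Kun} D.~Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

\bibitem{Last} G.~Last. Stochastic analysis for Poisson processes. In G.~Peccati, M.~Reitzner (eds.), \emph{Stochastic Analysis for Poisson Point Processes}. Springer, 2016.

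\bibitem{LiMX} J.~Li, T.~Mao, J.~Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

\bibitem{LMX} X.~Liu, T.~Mao, J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

\bibitem{MO} D.~Malzahn, M.~Opper. A variational approach to learning curves. \emph{Advances in Neural Information Processing Systems} 14, 2002.

\bibitem{MM} S.~Mei, A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.} 75, 2022.

\bibitem{MS} T.~Misiakiewicz, B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem{NNSSS} D.~Needell, A.~A.~Nelson, R.~Saab, P.~Salanevich, O.~Schavemaker. Random vector functional link networks for function approximation on manifolds. arXiv:2007.15776, 2020.

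\bibitem{PT} Y.-H.~Pao, Y.~Takefuji. Functional-link net computing: theory, system architecture, and functionalities. \emph{Computer} 25, 1992.

\bibitem{SS} P.~Salanevich, O.~Schavemaker. Efficient uniform approximation using Random Vector Functional Link networks. arXiv:2306.17501, 2023.

\bibitem{Sav} G.~Savar\'e. On the regularity of the positive part of functions. \emph{Nonlinear Anal.} 27, 1996.

\bibitem{See} R.~T.~Seeley. Complex powers of an elliptic operator. \emph{Proc. Sympos. Pure Math.} 10, 1967.

\bibitem{Str} R.~S.~Strichartz. A functional calculus for elliptic pseudo-differential operators. \emph{Amer. J. Math.} 94, 1972.

\bibitem{Tay} M.~E.~Taylor. \emph{Pseudodifferential Operators}. Princeton University Press, 1981.

\bibitem{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\end{thebibliography}
\end{document}
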